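# Weighted EEE Coalescing: Sharp Energy Bounds for Renewal Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy Efficient Ethernet (EEE) interfaces save power by delaying frames. We study the least energy that any causal controller can use under a target average delay, for a first-in first-out link with renewal arrivals, independent frame lengths and finite variances. For large targets, we determine the optimal average sleeping period up to a vanishing additive error. It is attained by weighted coalescing, which wakes the interface when a fixed linear combination of queued frames and queued bytes reaches a threshold. For Poisson arrivals, single or in geometric batches, we find the exact minimum energy and an optimal controller for every feasible target. We also give closed-form bounds that hold for every feasible target. These results sharpen and correct the bound of Herrería-Alonso et al., which is loose for some traffic and false for other traffic, including Poisson traffic at loads above one half with large targets.

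## I. Introduction

An EEE interface can enter a low power idle (LPI) mode. Entering takes time $T_s$ and leaving takes time $T_w$, both at full power. A controller therefore wants few, long sleeping periods, and it pays for them in frame delay.

Herrería-Alonso, Rodríguez-Pérez, Fernández-Veiga and López-García [1] asked how much energy can be saved when the average queuing delay is held at a target $\tau$. Their main result is an upper bound on the average sleeping period $\overline T_{\rm off}$ of a coalescer with GI/G/1 traffic, which gives a lower bound on energy. They do not prove that any algorithm attains it.

This paper finds the sharp limit in the same traffic model, over all causal controllers. These may read frame lengths, randomize, stay active with an empty buffer, sleep with a nonempty one, or wake before any frame arrives. Let $d$ be the excess of $\tau$ over the delay of an interface that never sleeps. Let $\lambda$ be the arrival rate, and let $\sigma_I^2,\sigma_S^2<\infty$ be the interarrival and service variances. We express the minimum energy through $T^*(\tau)$, the value of $\overline T_{\rm off}+T_s+T_w$ that would produce it.

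Our main result, Theorem 1, is
$$T^*(\tau)=2d+\lambda(\sigma_I^2+\sigma_S^2)+h+o(1),\qquad \tau\to\infty .$$
Here $h$ is a lattice span, which is zero for nonlattice traffic. The error is $O(1/\tau)$ if interarrival times have a density and third moments are finite. Theorem 2 gives explicit upper bounds on $T^*(\tau)$ for all $d\ge0$. Theorem 3 gives its exact value for all $d\ge0$ when arrivals are Poisson, possibly in geometric batches. For other traffic at a fixed target we obtain bounds only.

Section II discusses earlier work and Section III sets up the models. Section IV analyzes weighted coalescing, and Section V proves the lower bounds. Each theorem is stated at the end of the derivation that proves it. Section VI compares the results with [1], and Sections VII and VIII give recommendations and conclusions.

## II. Related Work

### A. EEE Coalescing

Frame coalescing is described in [2]. The models of [3] and [4] give the energy and delay of coalescers driven by a timer or by a frame count. The bound of [1] builds on [3]. It is the only earlier bound we know that is meant to cover all coalescers with general renewal traffic.

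### B. Optimal Control of Queues

For the M/G/1 queue with a removable server, Heyman [5] showed that a queue-length threshold is optimal, and Feinberg and Kim [6] solved the constrained problem. Feinberg and Kella [7] proved that a workload threshold is optimal when the workload is observed and determines the holding cost. Bell [8] obtained a linear switching boundary for priority classes. These are the closest precedents of Theorem 3, which combines observed frame lengths, first-in first-out delay and both transition times. Beyond Poisson input, Sobel [9] described the stationary policies that observe the queue length.

In clearing systems, service is instantaneous. Wei, Çetinkaya and Cline [10] used martingales to show that a threshold on the instantaneous delay rate is optimal for Brownian inputs, within a class of renewal-type policies. Lu, Ren and Liu [11] treat all causal policies for Poisson clearing. Weighted coalescing applies the same threshold principle.

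Separating the delay of the ordinary queue from the delay caused by sleeping is the idea of vacation decompositions [12]. The squaring argument in Section III-E adapts that of Marshall [13].

## III. Energy Consumption and Delay Models

### A. Traffic and Controllers

Frame $n$ arrives at time $A_n$, with $A_1=0$, and has transmission time $S_n>0$. The interarrival times $I_n=A_{n+1}-A_n\ge0$ and the $S_n$ form independent i.i.d. sequences. Their means are $1/\lambda$ and $1/\mu$, their variances are finite, and $\rho=\lambda/\mu<1$. Put
$$U_n=I_n-S_n,\quad m=EU_1=\frac{1-\rho}{\lambda},\quad \sigma^2=\sigma_I^2+\sigma_S^2,\quad T_0=T_s+T_w>0 .$$
Let $h$ be the largest positive number with $P(U_1\in h\mathbb Z)=1$, or $h=0$ if there is none. We call the traffic *regular* if $I_1$ has a density and $EI_1^3,ES_1^3<\infty$.

The interface starts active. Frames are sent in order, without interruption, and only while it is active. A controller may order sleep whenever the interface is active and not in the middle of a frame. It may order wake-up once $T_s$ has elapsed. Its decisions depend measurably on the arrivals and frame lengths seen so far and on an independent random seed. It may know the traffic laws.

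### B. Energy Consumption

Let $L(t)$ be the time spent in LPI during $[0,t]$, and let $\varphi_{\rm off}<1$ be the relative power in LPI. The normalized energy is
$$\varphi=1-(1-\varphi_{\rm off})(1-\rho)\,\eta,\qquad \eta=\liminf_{t\to\infty}\frac{EL(t)}{(1-\rho)t}. \tag{1}$$
A controller *meets the target* if its queuing delays satisfy $\limsup_n n^{-1}\sum_{k\le n}EW_k\le\tau$. Let $\eta^*(\tau)$ be the supremum of $\eta$ over these controllers, and define
$$T^*(\tau)=\frac{T_0}{1-\eta^*(\tau)} .$$
A coalescer has $\eta=\overline T_{\rm off}/(\overline T_{\rm off}+T_0)$. So if it meets the target, then $\overline T_{\rm off}\le T^*(\tau)-T_0$.

Let $\overline W_{\rm on}$ be the mean delay of the ordinary GI/G/1 queue, that is, of the always-on interface. We write
$$d=\tau-\overline W_{\rm on},\qquad \overline W_0=\frac{\sigma^2+m^2}{2m},\qquad e=\overline W_0-\overline W_{\rm on}.$$
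The constant $\overline W_0$ is the one used in [1]. The target is feasible exactly when $d\ge0$, which we assume.

### C. The Underlying Random Walk

Put $V_n=\sum_{k\le n}S_k$, $X_n=\sum_{k\le n}U_k=A_{n+1}-V_n$ and $M_n=\max_{0\le k<n}X_k$. For real $b$, define
$$\nu(b)=\min\{n\ge0:X_n>b\},\qquad \chi_b=X_{\nu(b)}-b,\qquad H(b)=E\nu(b).$$
Then $\nu(b)$ counts the frames with $M_n\le b$, and Wald's identity gives $mH(b)=b+E\chi_b$. For $b<0$ we have $\nu(b)=0$ and $\chi_b=-b$.

We use four classical facts.

**(F1)** For a random walk with positive drift and step $U$, $\sup_{b\ge0}E\chi_b\le E(U^+)^2/EU$. Also $\sup_{b\ge0}E\chi_b^2<\infty$ if $E(U^+)^3<\infty$ [14]. For our walk the first bound is at most $2\overline W_0$.

**(F2)** $E\chi_b^2=o(b)$ as $b\to\infty$. Indeed, $E\chi_b^2\le s^2+H(b)E[U_1^2;U_1>s]$ for every $s>0$.

**(F3)** $e=E\chi_0^2/(2E\chi_0)$ [13]. By the renewal theorem for ladder heights, $E\chi_b\to e+h/2$ as $b\to\infty$, along $h\mathbb Z$ if $h>0$ [15, Ch. 3]. Since $E\chi_b$ decreases between lattice points, $\limsup_bE\chi_b=e+h/2$ in all cases. For regular traffic the ladder height $\chi_0$ has a density and a third moment, and the remainder estimate of [16] gives $E\chi_b=e+O(1/b)$.

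**(F4)** Let $\Xi=1+\sup_{n\ge0}(n-2X_n/m)$. Kingman's bound [17] gives $E\Xi\le1+2\sigma^2/m^2$, and $E\Xi^2<\infty$ if $ES_1^3<\infty$ [18]. Since $X_{\nu(b)-1}\le b$, we have $\nu(b)\le\Xi+2b/m$ for all $b\ge0$.

Fix $\epsilon=\min\{1/32,\,1/(16m\mu)\}$. Chernoff's bound for the lower tail of a sum of nonnegative variables shows that
$$P\big(V_{\lceil z/(4m)\rceil}\le2\epsilon z\big)\ \text{ decays exponentially in } z. \tag{2}$$

Below, $\kappa$ denotes a constant. The symbol $\delta$ denotes a nonnegative function of the large parameter at hand that tends to zero, and that is at most a constant over that parameter for regular traffic. Both may change from line to line. They depend only on the traffic laws, $T_s$ and $T_w$.

### D. Average Queuing Delay

Let $y(t)$ be the time in $[0,t]$ during which nothing is transmitted. We call it the *idle clock*. If the clock reads $y_n$ while frame $n$ is sent, then $W_n=y_n-X_{n-1}$. The $y_n$ are nondecreasing and $W_n\ge0$, so $y_n\ge M_n$, with equality for the always-on interface. Thus the controller adds the delay $D_n=y_n-M_n$ to frame $n$.

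Let $\Pi(y)=\#\{n:M_n\le y<y_n\}$. Let $\ell(Y)$ be the LPI time accumulated when the clock reads $Y$. We claim that every controller meeting the target satisfies
$$\limsup_{Y\to\infty}\frac mY\,E\!\int_0^Y\Pi(y)\,dy\le d,\qquad \eta\le\limsup_{Y\to\infty}\frac{E\ell(Y)}{Y}. \tag{3}$$

The target gives $\limsup_n n^{-1}\sum_{k\le n}ED_k\le d$. For $s>0$ and $n=\lceil(1+s)Y/m\rceil$,
$$\int_0^Y\Pi\le\sum_{k\le n}D_k+Y\sum_{k\ge n}\mathbf 1\{X_k\le km/(1+s)\}.$$
The probabilities of these events are summable because the variance is finite (the Hsu–Robbins theorem [19]). Letting $Y\to\infty$ and then $s\to0$ proves the first inequality.

For the second, take $t=n/\lambda$, so that $(1-\rho)t=mn$. We have $y(t)\le M_n+D_n+(t-A_n)^+$. Both $E|M_n-mn|$ and $E|A_n-t|$ are $o(n)$, and $ED_n$ is bounded along a subsequence. Since $\ell$ is nondecreasing and 1-Lipschitz, $EL(t)\le E\ell(mn)+o(n)$ along that subsequence. This proves (3).

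### E. Delay of a Single Burst

Suppose that transmission starts at a stopping time $w\ge0$ and continues until the buffer is empty. The burst contains $\nu(w)$ frames and is followed by an empty period of length $\chi_w$. Its total added delay is
$$\Delta(w)=\sum_{k\le\nu(w)}(w-M_k).$$
Let $Q$ be the number of arrivals in $[0,w]$, and assume $Ew^2,EQ^2<\infty$. Define
$$R=A_{Q+1}-w,\qquad B=w-X_Q=V_Q-R,$$
$$C_n=V_n+mn,\qquad Z=mQ+B+e=C_Q-R+e .$$
Note that $0<R\le I_Q$.

The first $n$ pairs $(I_k,S_k)$ determine the traffic before $A_{n+1}$. So $Q$ is a stopping time for these pairs, and $w$ is determined by the first $Q$ of them and the seed. If primes refer to the independent walk restarted after step $Q$, then
$$\nu(w+x)=Q+\nu'(B+x)\quad(x\ge0),\qquad \chi_w=\chi'_B. \tag{4}$$
Wald's identity gives
$$EZ=Ew+e,\qquad EQ=\lambda EC_Q,\qquad mE\nu(w)=E[Z+\chi_w-e]. \tag{5}$$

The delays in the burst are $W_k=w-X_{k-1}$. The first $Q$ of them sum to $QB+\sum_{k\le Q}kU_k$, which has mean $E[QB+mQ(Q+1)/2]$. For the others, square $W_{k+1}=W_k-U_k$ and sum over $Q<k\le\nu(w)$. Membership in this range, and $W_k$ within it, are determined before $U_k$. Hence
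$$E\chi_w^2-EB^2=(\sigma^2+m^2)\,E[\nu(w)-Q]-2m\,E\!\!\sum_{Q<k\le\nu(w)}\!\!W_k .$$

The stopping time $\nu(w)$ ends a busy period of the always-on queue. By Wald's identity over these busy periods, the always-on delays of the same frames have expected sum $\overline W_{\rm on}E\nu(w)$. The same argument bounds the conditional mean of the last sum by $(B^++\overline W_{\rm on})H(B)$. Since $EB^2<\infty$, all terms are integrable.

Adding the two groups of delays and subtracting the always-on delays gives
$$2mE\Delta(w)=E[(mQ+B)^2-\sigma^2Q-\chi_w^2]+2e\,mE\nu(w).$$
With (5), this becomes the identity on which our analysis rests:
$$\boxed{\,2m\,E\Delta(w)=E\big[Z^2-\sigma^2Q-(\chi_w-e)^2\big].\,} \tag{6}$$

## IV. Weighted Coalescing

Identity (6) suggests keeping $Z$, and hence $C_Q$, nearly constant. We therefore give frame $n$ the weight $S_n+m$. The weight of the buffer is
$$C=(\text{queued transmission time})+\frac{1-\rho}{\lambda}\,(\text{number of queued frames}).$$
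A *weighted coalescer* sleeps when the buffer empties and wakes when $C$ reaches a threshold $z$.

For general renewal traffic we use the following version. Measure time from the first arrival of a cycle, and let $q=\min\{n:C_n\ge z\}$. Transmission starts at $w=\max\{A_q,T_s\}+T_w$, rounded up to a multiple of $h$ if $h>0$.

The cycles are then i.i.d. Each has mean idle time $\overline T=mE\nu(w)$, of which $T_0$ is spent in transitions. By the renewal-reward theorem, $\eta=1-T_0/\overline T$, and the average added delay is $mE\Delta(w)/\overline T$.

### A. Average Length of Sleeping Periods

Let $q'=\min\{n\ge q:I_q+\dots+I_n>T_0+h\}$, so that $q\le Q\le q'$. Put
$$\zeta=e+(I_q+\dots+I_{q'})+C_{q'}-C_q .$$
Then $R\le\zeta$ and $|Z-C_q|\le\zeta$. The index $q\le z/m+1$ is a stopping time of the frame lengths alone. So the law of $\zeta$ does not depend on $z$. Also $q'-q$ has all moments, so $E\zeta^2<\infty$ and (6) applies.

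Applying (F1) and (F2) to the walk $C_n$ gives, as $z\to\infty$,
$$EZ=z+O(1),\qquad EQ=\lambda z+O(1),\qquad \operatorname{Var}Z\le\delta z. \tag{7}$$

If $V_q<2\epsilon z$, then $mq>z/4$. Since $B\ge V_q-\zeta$, (2) and Chebyshev's inequality give $P(B<\epsilon z)=O(z^{-2})$. The conditional mean of $\chi_w$ given $B$ is at most $2\overline W_0+\zeta$. By Cauchy–Schwarz, the event $B<\epsilon z$ therefore contributes $O(1/z)$ to $E\chi_w$.

On the complement we use (4) and (F3), noting that $B\in h\mathbb Z$ if $h>0$. With (5), this gives
$$|\overline T-EZ-h/2|\le\delta. \tag{8}$$

### B. Average Queuing Delay

Substituting (7) and (8) in (6) yields
$$2mE\Delta(w)\le\overline T^2-(\lambda\sigma^2+h-\delta)\,\overline T. \tag{9}$$
As $\overline T=z+O(1)$, every large value of $\overline T$ is obtained by choosing at random, in each cycle, between two consecutive integer thresholds. Their values of $\overline T$ differ by $O(1)$, so (9) also holds for the mixture. Its added delay is at most $(\overline T-\lambda\sigma^2-h+\delta)/2$. Consequently weighted coalescing meets the target with
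$$\overline T\ge2d+\lambda\sigma^2+h-\delta. \tag{10}$$

## V. Lower Bounds for Energy Consumption Under a Delay Target

### A. Reduction to a Single Cycle

A *cycle rule* is a pair of bounded random variables $w,x\ge0$ such that $w$ and $w+x+V_{\nu(w+x)}$ are stopping times. It describes an interface that starts sending at $w$ and sleeps after a further idle time $x$ in the active state.

Let $\theta>d$ and $\Lambda>0$. Suppose that every cycle rule satisfies
$$2mE\Delta(w)+\Lambda\Big(1+\frac{Ex}{T_0}\Big)\ge2\theta\,mE\nu(w+x). \tag{11}$$
We show that this implies
$$T^*(\tau)\le\frac{\Lambda}{2(\theta-d)}. \tag{12}$$

Take any controller meeting the target. A *sleep episode* runs from a sleep order to the end of the next wake transition, and occupies an open interval of the idle clock. Let $\mathcal A$ be the complement of these intervals in $[0,\infty)$. Every $y_k$ lies in $\mathcal A$.

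Fix $K>0$. We divide the frames into cycles, starting with $n=0$. For a cycle whose first frame is $n+1$, let $\omega$ be the least positive multiple of $K$ with $\omega\ge X_n$. Define:

- $\alpha$ as the first point of $\mathcal A$ at or after $X_n$, capped at $\omega$;
- $\beta$ as the first clock reading at or after $\alpha$ at which an episode begins, capped at $\omega$.

The next cycle has $n=\nu(\beta)$. In each cycle $X_n=M_{n+1}$. Put $w=\alpha-X_n$ and $x=\beta-\alpha$, both at most $K$.

We check that $(w,x)$ is a cycle rule for the traffic from $A_{n+1}$ onward. No frame after $n$ is sent before the clock reaches $\alpha$. So the clock reaches $\alpha$ by time $\alpha+V_n=A_{n+1}+w$, and $w$ is known by then.

Similarly, only frames up to $\nu(\beta)$ can be sent while the clock is at most $\beta$. So $\beta$ is known by time $\beta+V_{\nu(\beta)}$. By that time exactly $\nu(\beta)$ frames have arrived, so it is a stopping time. It also follows that $\nu(\beta)$ is a stopping time for the pairs $(I_k,S_k)$. Each cycle therefore starts with fresh traffic, and (11) holds conditionally on the past.

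Let $Y$ be a multiple of $K$, and consider the cycles with $X_n\le Y$.

- They contain $\nu(Y)$ frames, and $mH(Y)\ge Y$.
- Their values of $\Delta$ sum to at most $\int_0^Y\Pi$, because $y_k\ge\alpha$ for each frame of a cycle.
- Their endpoints $\beta$ are distinct. Each is a multiple of $K$ or the start of an episode.
- Their intervals $(\alpha,\beta)$ are disjoint periods of active idleness.

Every episode that starts in $[0,Y]$, except possibly the last, spends $T_0$ in transitions within $[0,Y]$. The sum of $T_0+x$ over these cycles is thus at most $Y-\ell(Y)+T_0(1+Y/K)$. Summing (11) gives
$$2mE\!\int_0^Y\Pi+\frac{\Lambda}{T_0}\Big(Y-E\ell(Y)+T_0+\frac{T_0Y}{K}\Big)\ge2\theta Y .$$
Divide by $Y$, apply (3), and let $K\to\infty$. We get $2d+\Lambda(1-\eta)/T_0\ge2\theta$, which proves (12).

### B. Large Target Delays

We now verify (11) for large $\theta$. All estimates are uniform over cycle rules.

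*Step 1: the gain from staying active.* For $c\ge2/m$, put
$$g(b)=E\sup_{x\ge0}\,[\nu(b+x)-\nu(b)-cx].$$
Restart the walk at $\nu(b)$, or at $\nu(b+s)$ with $s>0$, and apply (F4). With $\Xi'$ a copy of $\Xi$ independent of $\chi_b$, this gives
$$g(b)\le E(\Xi'-c\chi_b)^+\le E\Xi,\qquad g(b)\le H(b+s)-H(b)+E(\Xi-cs)^+. \tag{13}$$
Take $c=\theta/(2mT_0)$ and define
$$\mathcal E(b)=2\theta\big(E\chi_b-e+mg(b)\big)+E(\chi_b-e)^2 .$$
By (4)–(6),
$$2mE\Delta(w)+\frac{\theta^2}{T_0}Ex-2\theta mE\nu(w+x)\ \ge\ E\big[(Z-\theta)^2-\sigma^2Q-\mathcal E(B)\big]-\theta^2. \tag{14}$$

*Step 2: bounds on $\mathcal E$.* We claim that
$$\mathcal E(b)\le\begin{cases}h\theta+\delta\cdot(\theta+b),&b\ge\epsilon\theta,\\ \kappa\theta+2\theta b^-+(b^-)^2,&b<\epsilon\theta.\end{cases} \tag{15}$$
The second line follows from (F1), (F2), the bound $g\le E\Xi$, and $\chi_b=b^-$ for $b<0$.

For the first line, (13) gives
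$$E\chi_b+mg(b)\le E\chi_{b+s}+s+mE(\Xi-cs)^+ .$$
Choose $s=\theta^{-1/2}$ and apply (F2) and (F3).

For regular traffic we need the rate $\delta=O(1/\theta)$. In that case $P(\chi_b\le s)\le H(b+s)-H(b)\le s/m+\kappa/b$ for all $s\ge0$. The first bound in (13) then gives $g(b)\le E\Xi^2/(mc)+\kappa/b$. By (F1) and (F3), $\mathcal E(b)\le\kappa$ for $b\ge\epsilon\theta$, as required.

*Step 3: the mean of $Q$.* If $C_Q-\theta\ge2I_Q$, then $Z-\theta\ge(C_Q-\theta)/2$. Hence
$$C_Q-\theta\le2|Z-\theta|+\sum_{n\ge1}2I_n\mathbf 1\{0<C_n-\theta<2I_n\}.$$
The sequence $(C_n)$ is independent of the interarrival times and has increments at least $m$. So the sum has mean at most $E[2I_1(1+2I_1/m)]<\infty$. By (5),
$$EQ\le\lambda\theta+2\lambda E|Z-\theta|+\kappa. \tag{16}$$

*Step 4: the mean of $\mathcal E(B)$.* There are three cases.

1. If $B\ge\epsilon\theta$, then $B\le Z$ gives $\mathcal E(B)\le h\theta+\delta\cdot(2\theta+|Z-\theta|)$.

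2. If $B<\epsilon\theta<I_Q$, then $B^-\le I_Q$ gives $\mathcal E(B)\le\kappa I_Q^2$. By Wald's identity, this case contributes at most $\kappa\,EQ\,E[I_1^2;I_1>\epsilon\theta]\le\delta\,EQ$.

3. If $B<\epsilon\theta$ and $I_Q\le\epsilon\theta$, then $\mathcal E(B)\le\theta^2/8$ for large $\theta$. When $|Z-\theta|\ge\theta/2$, this is at most $(Z-\theta)^2/2$. Otherwise $mQ=Z-B-e\ge\theta/4$ and $V_Q=B+R\le2\epsilon\theta$. By (2), this event has exponentially small probability.

Together with (16), these cases give
$$E[\sigma^2Q+\mathcal E(B)]\le(\lambda\sigma^2+h+\delta)\theta+\tfrac12E(Z-\theta)^2+\kappa E|Z-\theta|.$$
Since $t^2/2+\kappa t\le t^2+\kappa^2/2$, the right side of (14) is at least $-\Lambda$, where
$$\Lambda=\theta^2+(\lambda\sigma^2+h+\delta)\theta .$$
As $\Lambda\ge\theta^2$, (11) holds. Taking $\theta=2d$ in (12) gives $T^*(\tau)\le2d+\lambda\sigma^2+h+\delta$. This matches (10), and proves our main result.

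**Theorem 1.** *For the GI/G/1 traffic of Section III-A, with $\rho<1$ and finite variances,*
$$T^*(\tau)=2(\tau-\overline W_{\rm on})+\lambda(\sigma_I^2+\sigma_S^2)+h+o(1),\qquad\tau\to\infty .$$
*For regular traffic the error is $O(1/\tau)$. Weighted coalescing attains this value up to an error of the same order. Through (1), the minimum energy over all causal controllers is thus determined up to $o(\tau^{-2})$, and up to $O(\tau^{-3})$ for regular traffic.*

### C. Arbitrary Target Delays

Suppose first that the mean residual interarrival time is bounded:
$$\gamma=\sup_{a\ge0:\ P(I_1>a)>0}E[I_1-a\mid I_1>a]<\infty .$$
Let $R'$ be the time from a stopping time to the next arrival. Conditioning on the age of the current interarrival time gives $E(R'-t)^+\le\gamma P(R'>t)$ for $t\ge0$. Hence $ER'\le\gamma$ and, by integration, $ER'^2\le2\gamma ER'$. This applies to $R$, $\chi_w$, $\chi_{w+x}$ and $\chi_0$. In particular $e\le\gamma$ by (F3).

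For a cycle rule put $t=Ew+\gamma$. Then
$$EZ=t-(\gamma-e),\qquad EQ=\lambda E(w+R)\le\lambda t,$$
$$E(\chi_w-e)^2\le\gamma^2+(\gamma-e)^2,\qquad mE\nu(w+x)\le t+Ex .$$
Put $k=\gamma-e+\lambda\sigma^2/2\ge0$. For every $s$, (6) gives
$$2mE\Delta(w)\ge t^2-2kt-\gamma^2\ge2(s-k)t-s^2-\gamma^2 .$$
Let $\xi=d+k$ and $s=\max\{2T_0,\ \xi+\sqrt{\xi^2+\gamma^2}\}$. Then (11) holds with $\theta=s-k$ and $\Lambda=s^2+\gamma^2$, because $\Lambda/T_0\ge2\theta$. Also $\Lambda\le2s(s-\xi)=2s(\theta-d)$. So (12) gives $T^*(\tau)\le s$.

Now drop the assumption on $\gamma$. Applied to the walk $V_n$, (F1) gives $\sum_{n\ge1}P(V_n\le t)\le\mu t+\mu^2\sigma_S^2$. Therefore
$$EB^-\le\sum_{n\ge1}E(I_n-V_n)^+\le\int_0^\infty P(I_1>t)(\mu t+\mu^2\sigma_S^2)\,dt=\frac{\psi}{2},$$
where
$$\psi=\mu(\sigma_I^2+\lambda^{-2})+2\mu^2\sigma_S^2/\lambda .$$
By (4) and (F1), $E\chi_w\le2\overline W_0+\psi/2$.

Write $\overline T=mE\nu(w)$. We have $EQ\le\overline T/m$ and $\operatorname{Var}\chi_w\le EU_{\nu(w)}^2\le2\overline W_0\overline T$. Thus (5) and (6) give
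$$2mE\Delta(w)\ge\overline T^2-2k\overline T,\qquad\text{where now } k=\overline W_{\rm on}+2\overline W_0+\frac\psi2+\frac{\sigma^2}{2m}.$$
Take $s=2(d+k)$ and $\theta=s-k$, so that this lower bound is at least $2\theta\overline T-s^2$. By (13) with $c=2/m$,
$$mE\nu(w+x)\le\overline T+mE\Xi+2Ex .$$
Hence (11) holds with $\Lambda=s\max\{s+2mE\Xi,\ 4T_0\}$. Since $2(\theta-d)=s$, (12) and (F4) give the first bound below.

**Theorem 2.** *For the traffic of Section III-A and every $\tau\ge\overline W_{\rm on}$,*
$$T^*(\tau)\le\max\{4T_0,\ 2\tau+4m+7\sigma^2/m+\psi\}.$$
*If the mean residual interarrival time is at most $\gamma<\infty$, then also*
$$T^*(\tau)\le\max\Big\{2T_0,\ \xi+\sqrt{\xi^2+\gamma^2}\Big\},\qquad \xi=\tau-\overline W_0+\gamma+\frac{\lambda\sigma^2}{2}. \tag{17}$$

The first bound uses the same traffic parameters as [1], although its constant is crude. For Poisson traffic $\gamma=e=1/\lambda$, so (17) agrees with Theorem 1 up to $o(1)$.

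### D. Exact Solution for Memoryless Traffic

Assume that $P(I_1>t)=p\exp(-p\lambda t)$ for $t\ge0$, with $0<p\le1$. Frames then arrive in Poisson batches of geometric size, and $p=1$ is Poisson traffic.

Let $J(t)$ be the weight that arrives in the first $t$ time units after a sleep order. It is a nondecreasing compound Poisson process with $EJ(t)=t$. For $z,x\ge0$, define
$$G(z)=\int_{T_s}^\infty P(J(t)\le z)\,dt,\qquad a(x)=\frac{T_0^2}{2}+T_wx+\max_{z\ge0}\Big\{zx-\int_0^zG\Big\}. \tag{18}$$
The function $a$ is convex and superlinear. The maximum is attained at any $z$ with $G(z-)\le x\le G(z)$, where $G(0-)=0$.

*Delay in terms of weight.* At almost every idle instant, $\Pi$ is the number of frames that would be sent back to back if transmission resumed at once. Suppose the buffer holds $n$ frames with total transmission time $v$. The resulting busy period has mean length $v/(1-\rho)$, so the conditional mean of $\Pi$ is $n+\lambda v/(1-\rho)=C/m$. For every controller, then,
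$$mE\int_0^Y\Pi\,dy=E\int_0^YC\,dy. \tag{19}$$

*One episode.* Let wake-up be ordered at an integrable stopping time $u\ge T_s$, measured from the sleep order. Put $x=Eu-T_s$. Since $EJ(u)=Eu$,
$$E\int_0^{u+T_w}J=\frac{T_0^2}{2}+T_wx+E\int_{T_s}^uJ .$$
For each $z\ge0$ we have $\int_{T_s}^u(J-z)\ge-\int_{T_s}^\infty(z-J)^+$, and the last integral has mean $\int_0^zG$. Hence
$$E\int_0^{u+T_w}J\ge a(x). \tag{20}$$
The pathwise inequality is an equality when $u$ is the first time $t\ge T_s$ with $J(t)\ge z$. It is also an equality when $u$ is the first such time with $J(t)>z$. These two rules have $x=G(z-)$ and $x=G(z)$. A random choice between them attains (20) for any prescribed $x$.

*All controllers.* Consider the episodes that start at clock readings $b\le Y-T_0$. In each, replace $u$ by $\min\{u,\,Y-b-T_w\}$. Let $rY$ be their expected number, and let $rYx$ be their expected total LPI time after this truncation.

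The truncated episodes are disjoint subintervals of $[0,Y]$, so $r(x+T_0)\le1$. At most $T_w$ of the LPI time in $[0,Y]$ has been left out, so $E\ell(Y)\le rYx+T_w$. During an episode $C\ge J$. Therefore (19), (20) and Jensen's inequality give
$$r\,a(x)\le\frac mY\,E\int_0^Y\Pi .$$

Let $z_0>0$ solve $\int_0^{z_0}G=T_0^2/2$, and put $x_0=G(z_0)$. By (18), $a(x)\ge(T_w+z_0)x$, with equality at $x_0$. In particular $x/a(x)$ is bounded, so we may pass to the limit using (3):
$$\eta\le\max_{x\ge0}\ \min\Big\{\frac{x}{x+T_0},\ \frac{d\,x}{a(x)}\Big\}. \tag{21}$$

Put $d_0=a(x_0)/(x_0+T_0)$. For $d\le d_0$, the maximum in (21) is $d/(T_w+z_0)$, attained at $x_0$. For $d\ge d_0$, let $x_d\ge x_0$ be the largest root of $a(x)=d\,(x+T_0)$. The first term in (21) is increasing. The second is nonincreasing on $[x_0,\infty)$, because $a(x)-(T_w+z_0)x$ is convex, nonnegative and zero at $x_0$. So the maximum is attained at $x_d$.

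*Attainment.* Let $d>0$, and let $x$ be the maximizer. Use the threshold rule that attains (20) for this $x$. After the buffer empties, stay active, sending any new frames, until an idle time
$$t_a=a(x)/d-x-T_0\ge0$$
has accumulated. Then sleep.

The cycles between sleep orders are i.i.d., with mean idle time $a(x)/d$. By rate balance they contain $a(x)/(md)$ frames on average. By the argument for (19), their mean total added delay is $a(x)/m$. So the average added delay is $d$, and $\eta=d\,x/a(x)$, which is equality in (21). For $d=0$ the always-on interface attains (21).

**Theorem 3.** *Suppose arrivals are Poisson, singly or in geometric batches, with $\rho<1$ and independent i.i.d. frame lengths of finite variance. For every $d=\tau-\overline W_{\rm on}\ge0$, the minimum energy over all causal controllers is given by (1) with*
$$\eta^*(\tau)=\begin{cases}\dfrac{d}{T_w+z_0},&0\le d\le d_0,\\[2ex] \dfrac{x_d}{x_d+T_0},&d\ge d_0.\end{cases}$$
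*For $d\ge d_0$ it is attained by weighted coalescing, with randomization at the threshold. For $0<d<d_0$ it is attained by the threshold $z_0$ together with an active idle time $t_a$ before each sleep.*

## VI. Evaluation

### A. Comparison with the Earlier Bound

In our notation, the bound of [1, Sect. VII] reads
$$\overline T_{\rm off}+T_0<\xi_1+\sqrt{\xi_1^2+2\sigma^2+m^2},\qquad \xi_1=\tau-\overline W_0+\lambda\sigma_I^2+m. \tag{22}$$
By Theorem 1, its right side minus $T^*(\tau)$ tends to $\lambda(\sigma_I^2-\sigma_S^2)+2(m-e)-h$. For Poisson traffic this limit is
$$\frac{1-2\rho-\lambda^2\sigma_S^2}{\lambda}.$$
When the limit is positive, Theorem 1 strictly improves (22) for large targets. When it is negative, weighted coalescing violates (22) for all large targets. For Poisson traffic this includes every $\rho>1/2$.

The derivation in [1] bounds the mean empty period by $1/\lambda-1/\mu$. This overlooks that the interarrival time ending a busy period is selected for being long. For Poisson traffic the mean empty period is $1/\lambda$.

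For a concrete example, take Poisson arrivals of 1500-byte frames on a 10 Gb/s link, with $\rho=0.8$, $T_s=2.88$ µs and $T_w=4.48$ µs. Then $1/\lambda=1.5$ µs and $\overline W_{\rm on}=2.4$ µs. Use a threshold of 20 frames. The probability of reaching it during $T_s$ is below $10^{-13}$, so to the precision shown
$$\overline T=\frac{20}{\lambda}+T_w=34.48\ \text{µs},\qquad d=\frac{190/\lambda^2+20T_w/\lambda+T_w^2/2}{\overline T}=16.59\ \text{µs}.$$
At this delay, (22) would require $\overline T<33.92$ µs. The valid bound (17) gives $34.74$ µs.

### B. Comparison with Time-based and Size-based Coalescing

Let $h=0$. For a time-based coalescer, $w$ is constant and $Z=w+e+mQ-X_Q$. Wald's second identity gives $\operatorname{Var}Z=\sigma^2EQ$.

For a size-based coalescer, take $q$ constant and $z=q/\lambda$ in Section IV. Then $Z-C_q$ is independent of $C_q$, so $\operatorname{Var}Z=q\sigma_S^2+O(1)$.

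In both cases $\overline T=EZ+o(1)$ and $E\chi_w^2=o(\overline T)$, by (F2), (F3) and the argument for (8). Identity (6) gives the following values as $d\to\infty$.

| Technique | $\overline T_{\rm off}+T_0$, up to $o(1)$ |
|---|---|
| Time-based | $2d$ |
| Size-based | $2d+\lambda\sigma_I^2$ |
| Weighted (optimal) | $2d+\lambda\sigma_I^2+\lambda\sigma_S^2$ |

### C. Stringent Targets

Take the link of Section VI-A with $\rho=0.1$. For $z<12$ µs we have $G(z)=\exp(-\lambda T_s)/\lambda=9.44$ µs. Hence $z_0=2.87$ µs and $d_0=4.13$ µs. For $d\le d_0$, Theorem 3 gives $\eta^*=d/(7.35\ \text{µs})$. With $\varphi_{\rm off}=0.1$, an added delay of 2 µs allows a normalized energy of about $0.78$, and no causal controller does better.

## VII. Recommendations

For large targets and nonlattice traffic, a timer loses only the constant $\lambda\sigma^2$ in sleeping time. This supports the preference for timers expressed in [1].

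The further gain of weighted coalescing over a frame count is small on typical links. For the bimodal frame lengths used in [1], $\lambda\sigma_S^2$ is below $0.53$ µs at every load. The weighted rule needs one addition per frame and an estimate of $m$.

With memoryless traffic and $d<d_0$, the interface should keep the threshold $z_0$ and meet the target by postponing sleep.

## VIII. Conclusions

For renewal traffic with finite variances, we determined the optimal sleeping period over all causal controllers, up to an error that vanishes as the target grows. For memoryless arrivals we solved the problem exactly at every feasible target. In both cases a threshold on a weighted count of frames and bytes attains the limit.

We have not found the exact optimum at a fixed target for general renewal traffic. The cost of estimating the traffic parameters online also remains open.
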